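# Minimax Rates and a Posterior Consistency Threshold for Binary Responses in Mixed-Type Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-type multivariate regression model of Wang, Bai and Huang couples its responses through Gaussian random effects with an unrestricted covariance matrix. We ask how this coupling affects the estimation of the coefficients of a binary response. Suppose that $s$ of $p$ Gaussian covariates are relevant, and that the latent covariance between the binary and continuous responses has size at least $\rho$. We show that the minimax rate is $(s\log p/n)^{1/2}+\min\{n^{-1/6},n^{-1/2}\rho^{-2}\}$, so joint modeling can improve the rate itself. We then study the posterior under polynomial-tailed shrinkage priors with a small global parameter and an inverse-Wishart prior. When $n\rho^6$ exceeds a multiple of $s\log p$, its exact contraction rate is the minimax rate plus $s/(n\rho^5)$. When $p$ is polynomial in $n$ and $n\rho^6$ is below a small multiple of $s\log n$, the posterior is uniformly consistent *if and only if* $s$ is at most the inverse-Wishart degrees of freedom. A two-step moment estimator attains the minimax rate in every regime.

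**MSC:** Primary 62F15, 62C20; secondary 62J12.

**Keywords:** global-local shrinkage prior, minimax rate, mixed responses, posterior inconsistency, weak identification.

## 1. Introduction

### 1.1. Motivation

Medical studies often record a diagnosis together with continuous measurements on the same patient. Wang, Bai and Huang [21] analyze such data with their Mixed-type Multivariate Bayesian Model with Shrinkage Priors (Mt-MBSP). A Gaussian random effect is added to the natural parameter of each response, and the covariance matrix of these effects is left unrestricted. This gives a simple conjugate sampler.

For a binary response, however, the variance of the random effect is hard to see. Increasing it flattens the regression curve, and increasing the coefficients almost undoes the change. With a probit link the compensation would be exact. With the logit link it fails only through the shape of the curve.

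This raises the question that we answer here. *Can the other responses reveal the scale of the binary coefficients, and what does the posterior do when they cannot?* Linear regression offers little guidance, since joint and separate least squares coincide when the responses share their covariates [24].

### 1.2. Related works

The attenuation of logistic coefficients by a random effect is classical [23]. Shklyar [17] studied identifiability of the univariate model, viewed as logistic regression with Berkson error, and Küchenhoff [12] treated classical measurement error. For mixed-type responses, Ekvall and Molstad [6] avoid the difficulty by fixing the latent variances of the Bernoulli responses.

Inference near a loss of identification is studied in [2]. The closest work on rates is by Yang and Wu [22], who give a general theory for targets that depend on a nearly unidentified nuisance parameter. For logistic regression with classical measurement error, they obtain squared risk of order $n^{-1/5}$, with an exact constant and a sparse extension. Our exponent $1/6$ is a third-order instance of the mechanism that they describe. Their logistic model has a single response and their results concern point estimators. The dependence on a second response and the behavior of the posterior are the new elements here.

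Posterior consistency and contraction are known for Gaussian responses [3, 18, 25], for logit models without random effects [11], and for other mixed-response models [8, 10]. Some shrinkage priors are suboptimal because they put too little mass near sparse vectors [4]. The failure that we find has a different cause. It is closer to the distortion of an error variance by a prior on many coefficients [15], and we analyze it by separating identified from unidentified coordinates, as in [9].

### 1.3. Our contributions

1. We derive the minimax rate, up to constants, as a function of $(n,p,s,\rho)$. A correlated continuous response can remove an $n^{-1/6}$ term that no separate analysis can avoid. A second binary response cannot remove it.
2. We derive the exact contraction rate of the Mt-MBSP posterior, with no logarithmic gap, once $\rho$ exceeds a threshold. The prior contributes a term that can be polynomially larger than the minimax rate.
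3. For polynomial $p$, we locate the threshold for posterior consistency up to constants. Below it, consistency is decided by comparing the sparsity with the inverse-Wishart degrees of freedom. In particular, Theorem 1 of [21] needs an additional hypothesis when a response is Bernoulli.
4. We give an explicit two-step estimator that is minimax without knowledge of $\rho$.

Section 2 describes the model. Section 3 presents the minimax and posterior theory, and Section 4 presents the estimator. Section 5 discusses limitations. All proofs are in Appendix A.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf e_j$ for a coordinate vector, and $Z$ for an independent standard normal variable. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in our assumptions, as do the constants in $\lesssim$ and $\asymp$. A subscript $0$ on a parameter marks its true value, $E_0$ is expectation under the truth, and $\mathcal D$ denotes the data.

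## 2. The Mt-MBSP model and its latent scale

### 2.1. Joint modeling of binary and continuous responses

Fix $q\ge2$. We observe $n$ independent copies of $(x,y,z)$, where $x\in\mathbb R^p$, $y\in\{-1,1\}$ and $z\in\mathbb R^{q-1}$. Let
$$
\theta=B^\top x+u,\qquad u\sim\mathcal N_q(0,\Sigma),
$$
with $u$ independent of $x$. Given $(x,\theta)$, the responses are independent, with
$$
E(y\mid x,\theta)=g(\theta_1),\quad g(t)=\tanh(t/2),\qquad z\mid x,\theta\sim\mathcal N\big((\theta_2,\dots,\theta_q)^\top,I\big).
$$
This is the model of [21] with one logistic Bernoulli response, coded as $\pm1$. Partition
$$
B=(\beta,A),\qquad \Sigma=\begin{pmatrix}\sigma^2&\gamma^\top\\ \gamma&S\end{pmatrix}.
$$

For standard normal covariates, $\theta_1$ has variance $v=\|\beta\|^2+\sigma^2$. Define
$$
a(v)=E\,g'(\sqrt vZ),\qquad \lambda(v)=\frac{E\,g'''(\sqrt vZ)}{a(v)^3},
$$
and introduce the coordinates
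$$
\mu=a(v)\beta,\qquad \nu=a(v)\gamma,\qquad \psi=(\mu,A,\nu,S),\qquad w=-\log a(v).
$$
Second moments of the data determine $\psi$. Since $\beta=e^w\mu$, the remaining task is to learn the log-scale $w$. Lemma A.1 shows that $\lambda$ is strictly increasing and that
$$
E(y\zeta^3)-3E(y\zeta)E(\zeta^2)=\lambda(v)\{E(y\zeta)\}^3 \tag{2.1}
$$
for every linear function $\zeta$ of $(x,z)$. Thus the scale appears at third order, and a correlated continuous response acts as an additional covariate.

### 2.2. Prior specification

Following [21], the rows $b_j=(\beta_j,A_j)$ of $B$ and the matrix $\Sigma$ are independent under the prior $\Pi$, with
$$
b_j\mid\xi_j\sim\mathcal N_q(0,\tau\xi_jI),\qquad \xi_j\sim\pi_\xi,\qquad \Sigma\sim\mathcal{IW}(d_1,d_2I).
$$
Here $d_1>q-1$ and $d_2>0$ are fixed. The density of $\Sigma$ is proportional to $|\Sigma|^{-(d_1+q+1)/2}\exp\{-d_2\operatorname{tr}(\Sigma^{-1})/2\}$.

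## 3. Asymptotic theory

### 3.1. Minimax rate

Let $\varepsilon_n=(s\log p/n)^{1/2}$. We assume the following, where $p$, $s$ and $\rho\in[0,1]$ may depend on $n$.

- **(A1)** $p\ge n$, $\varepsilon_n\to0$, and $1\le s\le n^{1-c_0}$ for a fixed $c_0>0$.
- **(A2)** $x\sim\mathcal N_p(0,I)$.
- **(A3)** For a fixed $K\ge4$, the truth lies in the set $\Theta(s,\rho)$ of pairs $(B,\Sigma)$ such that $B$ has at most $s$ nonzero rows, $\|B\|\le K$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\gamma\|\ge\rho$.

Assumption (A1) permits subexponential growth of $p$. In (A3), the choice $\rho=0$ places no lower bound on the dependence between the responses.

**Theorem 1 (minimax rate).** *Under (A1)–(A3),*
$$
\inf_{\widehat B}\sup_{\Theta(s,\rho)}E_0\|\widehat B-B_0\|\asymp\delta_n^*:=\varepsilon_n+\min\Big\{n^{-1/6},\frac1{\sqrt n\,\rho^2}\Big\}.
$$
*Every estimator, randomized or not, has error at least $c\delta_n^*$ with probability at least $c$ at some point of $\Theta(s,\rho)$. An estimator of $\beta$ that uses only the pairs $(x_i,y_i)$ has maximal risk at least $cn^{-1/6}$, whatever the value of $\rho$.*

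The usual sparse rate $\varepsilon_n$ is therefore attainable exactly when $s\log p\gtrsim\min\{n^{2/3},\rho^{-4}\}$. For fixed $s$ and $\rho>0$ and polynomial $p$, joint modeling improves the rate from $n^{-1/6}$ to $(\log n/n)^{1/2}$.

The type of the accompanying response matters, as the next result shows.

**Proposition 1.** *Assume (A2), and suppose instead that all $q$ responses are logistic Bernoulli. Let $\Sigma$ range over any nonempty open set of positive definite matrices, and let $B$ have one nonzero row, of norm at most one. The minimax risk for $B$ is at least $cn^{-1/6}$ if $q=2$ and at least $cn^{-1/4}$ if $q=3$.*

### 3.2. Posterior contraction rate

For the posterior results, we need two conditions on the prior.

- **(B1)** $\tau\asymp p^{-\kappa}$ for a sufficiently large constant $\kappa$.
- **(B2)** For some $\alpha>0$, $\xi^{\alpha+1}\pi_\xi(\xi)$ has a finite positive limit as $\xi\to\infty$.

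A polynomially small global parameter is standard in contraction theory [18]. Assumption (B2) is the tail condition of [21], and it covers the horseshoe and the three parameter beta normal family. The prior is not truncated to $\Theta(s,\rho)$.

**Theorem 2 (exact posterior contraction rate).** *Assume (A1)–(A3) and (B1)–(B2). There is a constant $C_*$ such that the following holds whenever $n\rho^6\ge C_*s\log p$. Put*
$$
\delta_n=\varepsilon_n+\frac1{\sqrt n\,\rho^2}+\frac{s}{n\rho^5}.
$$
*Then, for every $L_n\to\infty$,*
$$
\sup_{\Theta(s,\rho)}E_0\Pi(\|B-B_0\|>L_n\delta_n\mid\mathcal D)\to0,
$$
$$
\liminf_n\sup_{\Theta(s,\rho)}E_0\Pi(\|B-B_0\|>\delta_n/L_n\mid\mathcal D)>0.
$$

The last term in $\delta_n$ is a bias caused by the prior. Changing $w$ rescales all $s$ active coefficients together, so the log prior can have slope of order $s$ in this direction. When $\|\beta_0\|\asymp\|\gamma_0\|\asymp\rho$, the log likelihood has curvature only of order $n\rho^6$. The posterior of $w$ is then displaced by order $s/(n\rho^6)$.

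### 3.3. Posterior inconsistency under weak correlation

For smaller $\rho$, the prior can drive the latent variance to infinity.

**Theorem 3 (posterior inconsistency).** *Assume (A1)–(A3), (B1)–(B2) and $\log p=O(\log n)$.*

*(i) Let $s>d_1$. There is $c_*>0$ with the following property. If $A_0$ has $s$ rows of norm at least $1/(K\sqrt s)$, and*
$$
n(\|\beta_0\|+\|\gamma_0\|)^6\le c_*s\log n,
$$
*then $E_0\Pi(\|\beta-\beta_0\|\le t_n\mid\mathcal D)\to0$ for every sequence $t_n\to0$.*

*(ii) Let $s\le d_1$. Then $\sup_{\Theta(s,0)}E_0\Pi(\|B-B_0\|>\delta\mid\mathcal D)\to0$ for every $\delta>0$.*

Part (i) arises because the responses share their local shrinkage parameters. Once a covariate is selected for the continuous responses, the prior expects a binary coefficient of comparable size. The data require $\mu=e^{-w}\beta$ to be small, but a large $w$ meets both demands. Each selected row contributes a factor $e^w$ to the conditional prior of $w$, while the inverse-Wishart prior contributes only $e^{-d_1w}$.

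**Corollary 1.** *Under the assumptions of Theorem 3, let $s>d_1$. There are constants $c,C$ such that the posterior is uniformly consistent over $\Theta(s,\rho)$ if $\rho\ge C(s\log n/n)^{1/6}$, and is not if $\rho\le c(s\log n/n)^{1/6}$.*

**Remark 1.** Theorem 1 of [21] asserts contraction at rate $\varepsilon_n$ for all response types. For a counterexample, take $q=2$, their default $d_1=q$, and $p=n^2$. Let $A_0$ have three fixed nonzero entries, let $\beta_0=0$, and let $\Sigma_0=\operatorname{diag}(2,3)$. Their condition on $\tau$ allows $\tau\asymp p^{-\kappa}$ with $\kappa$ arbitrarily large, and a Gaussian design meets their eigenvalue condition with probability tending to one. The binary response is a fair coin, yet the posterior of its coefficients does not concentrate at zero.

Table 1 illustrates the three theorems.

*Table 1. Worst-case rates when $p=n^2$, $s\asymp\sqrt n$ and $\rho=n^{-t}$.*

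| Range of $t$ | Minimax rate | Mt-MBSP posterior |
|---|---|---|
| $0\le t\le1/20$ | $n^{-1/4}\sqrt{\log n}$ | $n^{-1/4}\sqrt{\log n}$ |
| $1/20<t<1/12$ | $n^{-1/4}\sqrt{\log n}$ | $n^{5t-1/2}$ |
| $1/12\le t\le1/8$ | $n^{-1/4}\sqrt{\log n}$ | inconsistent |
| $1/8<t<1/6$ | $n^{2t-1/2}$ | inconsistent |
| $t\ge1/6$ | $n^{-1/6}$ | inconsistent |

## 4. A two-step estimator

### 4.1. Two-step algorithm

Split the sample into two halves. A bar denotes an average over the half in use.

**Step 1.** On the first half, compute the $p\times q$ matrix $\overline{x(y,z^\top)}$. Keep its $s$ rows of largest norm, set the others to zero, and call the result $(\widehat\mu,\widehat A)$. Put
$$
\widehat\nu=\overline{yz}-\widehat A^\top\widehat\mu,\qquad \zeta=\widehat\mu^\top x+\widehat\nu^\top(z-\widehat A^\top x).
$$

**Step 2.** On the second half, compute
$$
\widehat\lambda=\big(\overline{y\zeta^3}-3\,\overline{y\zeta}\;\overline{\zeta^2}\big)\big/\big(\overline{y\zeta}\big)^3,
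$$
with $\widehat\lambda=0$ if the denominator vanishes. Let $\widehat v$ minimize $|\lambda(v)-\widehat\lambda|$ over $[1/K,K+K^2]$. Return $\widehat B=(\widehat\mu/a(\widehat v),\widehat A)$.

Step 1 is the thresholded linear estimator for single-index models [5, 16]. Step 2 uses (2.1) along one estimated direction, so it incurs no further cost from the dimension.

### 4.2. Convergence rate

**Theorem 4 (risk of the two-step estimator).** *Under (A1)–(A3), uniformly over $\Theta(s,0)$,*
$$
E_0\|\widehat B-B_0\|\lesssim\varepsilon_n+\|\beta_0\|\min\Big\{1,\frac1{\sqrt n(\|\beta_0\|+\|\gamma_0\|)^3}\Big\}.
$$

On $\Theta(s,\rho)$, the right side is at most $\delta_n^*$. The estimator uses $s$ and $K$ but not $\rho$. In the example of Remark 1, it converges at rate $\varepsilon_n$.

## 5. Discussion

Joint modeling affects a binary response in two ways. Correlated random effects carry information about its scale, which can change the minimax rate. Shared shrinkage imposes a prior opinion about the same scale, which can overwhelm that information. The posterior of the attenuated coefficient $\mu=a(v)\beta$ contracts at rate $\varepsilon_n$ in every regime (Lemma A.4). It is therefore the safer quantity to report when the signal and the correlation are both weak.

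Our matching bounds concern one binary response, Gaussian companions, a Gaussian design and no intercept. We have not treated count responses or determined the rate for three or more binary responses. We also have not found the smallest admissible $\kappa$, so the posterior results need not cover the value of $\tau$ used in the simulations of [21].

## Appendix A. Proofs

Throughout, $n$ is large and $\varepsilon=\varepsilon_n$. We identify $(B,\Sigma)$ with $\vartheta=(\psi,w)$ and write $v(w)$ for the inverse of $v\mapsto-\log a(v)$. Let $J_0$ be a set of $s$ indices containing the nonzero rows of $B_0$. A statement holds *with high posterior probability* if the posterior mass of its complement tends to zero in expectation, uniformly over the truths considered.

### A.1. Preliminary lemmas

**Lemma A.1.** *On $[0,\infty)$, the function $a$ is smooth and strictly decreasing, $a(0)=1/2$, and $va(v)^2$ is increasing. Also $a^{-2}\asymp-a/a'\asymp1+v$. The function $\lambda$ is smooth and bounded, with $\lambda'>0$. Identity (2.1) holds, and*
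$$
E(yx)=\mu,\quad E(xz^\top)=A,\quad E(yz)=A^\top\mu+\nu,\quad E(zz^\top)=A^\top A+I+S. \tag{A.1}
$$

*Proof.* The logistic distribution is a normal scale mixture [1, 19]. Specifically, $g(t)=E\,h(t/\sqrt\Lambda)$, where $h(t)=2P(Z\le t)-1$ and $\sqrt\Lambda/2$ has the Kolmogorov distribution. Thus $\Lambda$ is nondegenerate and has finite moments of all positive and negative orders.

Put $m_j=E(v+\Lambda)^{-j/2}\asymp(1+v)^{-j/2}$. Since $E\,g(t+\sqrt vZ)=E\,h(t/\sqrt{v+\Lambda})$ and $m_j'=-jm_{j+2}/2$,
$$
a=\sqrt{2/\pi}\,m_1,\qquad \lambda=-\frac{\pi m_3}{2m_1^3},\qquad \lambda'=\frac{3\pi(m_1m_5-m_3^2)}{4m_1^4}.
$$
The last expression is positive by the Cauchy–Schwarz inequality. The other claims about $a$ and $\lambda$ follow from these formulas.

Gaussian integration by parts gives
$$
E(y\zeta)=a(v)\operatorname{Cov}(\theta_1,\zeta),\qquad E\{y(\zeta^3-3\zeta E\zeta^2)\}=E g'''(\theta_1)\operatorname{Cov}(\theta_1,\zeta)^3.
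$$
These imply (2.1) and the identities in (A.1) that involve $y$. The remaining two are immediate. ∎

Define
$$
T=\mu^\top x+\nu^\top(I+S)^{-1}(z-A^\top x),\qquad Q=R^2=\|\mu\|^2+\nu^\top(I+S)^{-1}\nu .
$$
Under $P_\vartheta$, we have $T\sim\mathcal N(0,Q)$. On $\Theta(s,0)$, we have $R\asymp\|\beta\|+\|\gamma\|$. Given $(x,z)$, the variable $\theta_1$ is normal with mean $e^wT$ and variance $\omega=v(w)-e^{2w}Q$. Hence $E(y\mid x,z)=\Psi(T,Q,w)$, where
$$
\Psi(t,Q,w)=E\,g(e^wt+\sqrt\omega Z).
$$
The law of $(x,z)$ depends only on $\psi$. Up to terms free of $w$, the log likelihood is therefore
$$
\ell_n(\psi,w)=\sum_{i=1}^n\log\{1+\Psi(y_iT_i,Q,w)\}.
$$

**Lemma A.2.** *Let $Q$ be at most a small constant. Put $M=|t|+\sqrt Q$ and $H=t^3-3Qt$.*

*(i) There is a function $\Psi_\infty(t,Q)$ such that $|\Psi-\Psi_\infty|\lesssim e^{-2w}M^3$ whenever $\omega\ge0$. If $v\ge1$, then $1-|\Psi|\ge ce^{-Ct^2}$.*

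*(ii) Let $v\in[1/(2K),2(K+K^2)]$. Put $\dot\lambda=d\lambda/dw$, $D=\partial_w\log(1+\Psi)$ and $D^\circ=\partial_w\Psi/(1-\Psi^2)$. For all real $t$, both $\partial_w\Psi$ and $D^\circ$ equal $\dot\lambda H/6+O(M^5)$. Moreover,*
$$
|\partial_t\Psi-1|\lesssim M^2,\qquad |\partial_Q\Psi|+|\partial_QD|\lesssim M,
$$
$$
|D|+|D^\circ|+|\partial_wD|\lesssim M^3,\qquad |\partial_tD|\lesssim\min(M,M^2).
$$

*Proof.* (i) For $v\ge1$, put $Y=e^w(v+\Lambda)^{-1/2}$. Then $0<Y\le C$, $EY=\sqrt{\pi/2}$ and $E|Y-EY|\lesssim1/v$. The mixture representation gives
$$
\Psi=E\,h\big(tY/\sqrt{1-QY^2}\big).
$$
In particular $|\Psi|\le h(C|t|)$, which proves the lower bound on $1-|\Psi|$.

The function $F(Y)=h(tY/\sqrt{1-QY^2})-h'(0)tY$ satisfies $F(0)=0$ and $|F'|\lesssim M^3$ on $[0,C]$. Since $\Psi=t+EF(Y)$, we can take $\Psi_\infty=t+F(\sqrt{\pi/2})$, which equals $t+O(M^3)$. For $v\le1$, we have $0\le v-\omega\lesssim Q$, so $\Psi=a(\omega)e^wt+O(|t|^3)=t+O(M^3)$ as well.

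(ii) The function $\Psi$ is smooth and odd in $t$, and $D^\circ$ is the odd part of $D$. The heat equation gives $a'=\lambda a^3/2$, and hence $a(\omega)/a(v)=1-\lambda Q/2+O(Q^2)$. By Taylor's theorem, $\Psi-t-\lambda H/6$ is a combination of $t^5$, $t^3Q$ and $tQ^2$ with smooth coefficients. This proves all claims for $|t|\le1$.

Every derivative of $1+g$ is bounded in absolute value by a multiple of $1+g$. By the heat equation, all partial derivatives of positive order of $(t,\omega)\mapsto1+Eg(t+\sqrt\omega Z)$, and of its logarithm, are therefore bounded. For $|t|\ge1$, the chain rule shows that $\partial_t\Psi,\partial_Q\Psi=O(1)$, that $\partial_w\Psi,D,\partial_tD,\partial_QD=O(|t|)$, and that $\partial_wD=O(t^2)$. These bounds suffice. ∎

**Lemma A.3.** *Let $\vartheta=(\psi,w)$ and $\vartheta'=(\psi,w')$, with $v(w')\ge1$. If $k\ge1$ and $kQ\le c$, the densities of one observation satisfy*
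$$
E_\vartheta(p_\vartheta/p_{\vartheta'})^k\le1+Ck^2Q^3e^{-4\min(w,w')}.
$$
*If $Q\le c$ and $v(w),v(w')\in[2,3]$, then $\chi^2(P_\vartheta,P_{\vartheta'})\lesssim Q^3(w-w')^2$.*

*Proof.* Write $p_\vartheta/p_{\vartheta'}=1+X$ and $M=|T|+\sqrt Q$. Lemma A.2(i) gives $|X|\le Ce^{-2\min(w,w')}M^3e^{CM^2}$, and so $1+|X|\le e^{C'M^2}$. Take expectations under $P_{\vartheta'}$ in
$$
(1+X)^{k+1}\le1+(k+1)X+k^2X^2(1+|X|)^{k-1}.
$$
The linear term vanishes. Since $M$ is distributed as $\sqrt Q(|Z|+1)$, we have $E(M^6e^{CkM^2})\lesssim Q^3$. This proves the first claim. For the second, Lemma A.2 gives $|X|\lesssim|w-w'|M^3e^{CM^2}$, and we compute $E_{\vartheta'}X^2$. ∎

We next separate the prior into active and inactive rows. Let $J=\{j:\tau\xi_j>p^{-10}\}$. Let $\mathcal S$ be the event that $\|b_j\|\le p^{-4}$ for all $j\notin J$, so that $\Pi(\mathcal S^c)\le e^{-p}$. Obtain $\bar\beta$ from $\beta$ by setting its entries outside $J$ to zero. Define a modified prior $\bar\Pi$ as the law of $(J,\bar\beta,A,\Sigma)$ under $\Pi(\cdot\mid\mathcal S)$.

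Under $\bar\Pi$, the rows are independent, and each lies in $J$ with probability $\varpi\asymp p^{-(\kappa-10)\alpha}$. Let $\pi_1$ be the density of a row in $J$, and put $\varphi(b)=-b^\top\nabla\log\pi_1(b)$.

By (B2), the variance $\tau\xi_j$ of such a row has density $(1+o(1))\alpha p^{-10\alpha}t^{-\alpha-1}$, uniformly over $t>p^{-10}$. Thus $\pi_1\ge cp^{-10\alpha}$ on bounded sets. Differentiation under the integral shows that $\varphi(b)$ is $2+o(1)$ times the mean of a $\mathrm{Gamma}(\alpha+q/2,1)$ variable truncated to $[0,p^{10}\|b\|^2/2]$. Hence
$$
0\le\varphi\le q+2\alpha+1,\qquad \varphi(b)=q+2\alpha+o(1)\ \text{ uniformly over }\|b\|\ge1/p. \tag{A.2}
$$

**Lemma A.4.** *Fix $\eta\in(0,1/4]$, and let $\kappa$ be large enough in terms of $\eta$. The following hold uniformly over $\Theta(s,0)$.*

*(i) The posterior law of $(J,\bar\beta,A,\Sigma)$ under $\Pi$ is within $o_P(1)$ of $\bar\Pi(\cdot\mid\mathcal D)$ in total variation. Also $\|\beta-\bar\beta\|\le p^{-3}$ with high posterior probability.*

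*(ii) There is $C_2$ such that, for any jointly measurable events $\mathcal B_\vartheta$ with $P_\vartheta(\mathcal D\in\mathcal B_\vartheta)\le e^{-C_2n\varepsilon^2}$,*
$$
E_0\bar\Pi(\vartheta:\mathcal D\in\mathcal B_\vartheta\mid\mathcal D)\to0.
$$

*(iii) With high posterior probability under $\bar\Pi$, we have $R_0^3|\lambda(v)-\lambda(v_0)|\le C\varepsilon$, and $(J,\psi)$ belongs to*
$$
\mathcal G=\{(J,\psi)\text{ in the support of }\bar\Pi:\ |J|\le(1+\eta)s,\ \|\psi-\psi_0\|\le C\varepsilon\}.
$$

*Proof.* We begin with a lower bound on the marginal likelihood, in the manner of [7]. Let $N$ be the set on which $J=J_0$, $\|b_j-b_{0j}\|\le n^{-1/2}$ for $j\in J_0$, and $\|\Sigma-\Sigma_0\|\le n^{-1/2}$. Then $\bar\Pi(N)\ge\varpi^sp^{-Cs}$.

On $N$, the Kullback–Leibler divergence for $n$ observations is at most that for $n$ copies of the Gaussian vector $(x,\theta)$, which is $O(s)$. The expected positive part of a log likelihood ratio exceeds the divergence by at most one. Jensen's and Markov's inequalities therefore show that, with probability $1-O(1/\log n)$,
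$$
\int\prod_i\frac{p_\vartheta}{p_0}(x_i,y_i,z_i)\,d\bar\Pi\ \ge\ \bar\Pi(N)n^{-s}\ \ge\ \varpi^sp^{-C_1s}\ \ge\ e^{-(C_2-1)n\varepsilon^2}. \tag{A.3}
$$
Here $C_1$ does not depend on $\kappa$. Part (ii) follows from (A.3) and Fubini's theorem.

For (i), the log likelihood of one observation is $1$-Lipschitz in $\beta^\top x$ when $(A,\Sigma)$ is fixed. On $\mathcal S$, replacing $\beta$ by $\bar\beta$ thus changes the total log likelihood by at most $p^{-4}\sum_i\|x_i\|_1=o_P(1)$. In particular, (A.3) holds for $\Pi$ up to a factor of two. Since $n\varepsilon^2=o(p)$, the set $\mathcal S^c$ has vanishing posterior mass. This proves (i).

For (iii), we have $\bar\Pi(|J|>(1+\eta)s)\le(p\varpi)^{(1+\eta)s}$. The ratio of this bound to $\varpi^sp^{-C_1s}$ is at most $(p^{C_1+2}\varpi^\eta)^s$, which vanishes for large $\kappa$. This controls $|J|$.

For each coordinate subspace of $\mathbb R^p$ of dimension at most $3s$, choose a $1/2$-net of its unit sphere. Let $\mathcal F$ consist of the following functions:

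- $\|z\|^2$ and the entries of $yz$ and $zz^\top$;
- the entries of $(e^\top x)(y,z^\top)$, for $e$ in these nets;
- $y\zeta$, $\zeta^2$ and $y\zeta^3$ with $\zeta=T_0/R_0$, if $R_0>0$.

Then $\log|\mathcal F|\lesssim n\varepsilon^2$. The median-of-means estimator with $k$ blocks estimates $Ef$ to within $C\operatorname{sd}(f)\sqrt{k/n}$, except with probability $e^{-k/8}$ [13, Theorem 2]. Take $k$ to be a large multiple of $n\varepsilon^2$. Apply this bound under $P_0$ and, through (ii), under $P_\vartheta$. With high posterior probability,
$$
|E_\vartheta f-E_0f|\le C\varepsilon\{\operatorname{sd}_\vartheta(f)+\operatorname{sd}_0(f)\}\quad\text{for all }f\in\mathcal F.
$$

For $f=\|z\|^2$, we have $\operatorname{sd}_\vartheta(f)\le\sqrt2E_\vartheta f$. It follows that $E_\vartheta\|z\|^2\le C$, and so all the standard deviations are bounded. The rows of $(\mu-\mu_0,A-A_0)$ outside $J\cup J_0$ have total norm at most $p^{-3}$. Now (A.1) gives $\|\psi-\psi_0\|\lesssim\varepsilon$. Finally, $E_0(y\zeta)=R_0$ and $\lambda$ is bounded, so (2.1) gives $R_0^3|\lambda(v)-\lambda(v_0)|\lesssim\varepsilon$. ∎

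By part (i), it suffices to prove the posterior theorems for $\bar\Pi$, and we drop the bar on $\beta$. Since $\mu=E\{g(\beta^\top x+u_1)x\}$ is Lipschitz in $\beta$, its contraction also transfers to $\Pi$.

**Lemma A.5.** *Let $d(w)=v(w)e^{-2w}-\|\mu\|^2-\nu^\top S^{-1}\nu$. Given $(J,\psi)$, the prior density of $w$ is proportional to $G(w)e^{U(w)}$ on $\{d(w)>0\}$, where*
$$
G(w)=\frac{e^{-2w}v'(w)}{d(w)^{(d_1+q+1)/2}}\exp\Big\{-\frac{d_2(e^{-2w}+\|S^{-1}\nu\|^2)}{2d(w)}\Big\},
$$
$$
U'(w)=|J|-d_1-\sum_{j\in J}\varphi(b_j)\frac{\beta_j^2}{\|b_j\|^2},\qquad b_j=(e^w\mu_j,A_j). \tag{A.4}
$$

*Proof.* The map from $(\mu_J,\nu,w)$ to $(\beta_J,\gamma,\sigma^2)$ has Jacobian $e^{(|J|+q-1)w}v'(w)$. The Schur complement of $S$ in $\Sigma$ is $e^{2w}d(w)$. Hence
$$
|\Sigma|=|S|e^{2w}d(w),\qquad \operatorname{tr}\Sigma^{-1}=\operatorname{tr}S^{-1}+\frac{e^{-2w}+\|S^{-1}\nu\|^2}{d(w)}.
$$
Multiplying the densities by the Jacobian gives the claim, with $U=(|J|-d_1)w+\sum_{j\in J}\log\pi_1(b_j)$. Formula (A.4) follows because $\pi_1$ is radial. ∎

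We will apply the following elementary inequality to the conditional posterior of $w$. For a probability density $\pi$ on the line and a measurable set $\mathcal E$,
$$
\pi(w+\Delta)\ge e^{t}\pi(w)\ \text{ for all }w\in\mathcal E\quad\Longrightarrow\quad\int_{\mathcal E}\pi\le e^{-t}. \tag{A.5}
$$

**Lemma A.6.** *There are $r_*,\iota>0$ with the following property. Suppose that $\varepsilon\le R_0^3$, $R_0\le r_*$ and $L\ge1$. With probability at least $1-C/L-o(1)$, simultaneously for $(J,\psi)\in\mathcal G$ and $|w-w_0|\le\iota$,*
$$
\big|\partial_w\ell_n(\psi,w)+nR_0^6\,\mathcal I(\psi,w)(w-w_0)\big|\lesssim nR_0^5\varepsilon+L\sqrt nR_0^3,
$$
*where $c\le\mathcal I\le C$.*

*Proof.* In this proof, write $R=R_0$, $M=|T|+|T_0|+R$ and $V=\operatorname{Var}_0(T)$. Note that $\varepsilon/R\to0$. Under $P_0$, the pair $(T,T_0)$ is centered Gaussian, with
$$
\operatorname{sd}(T-T_0)\lesssim\varepsilon,\qquad |Q-R^2|+|V-R^2|\lesssim R\varepsilon .
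$$

*The mean.* Averaging over $y$ gives
$$
E_0D(yT,Q,w)=E_0\big[\{\Psi(T_0,Q_0,w_0)-\Psi(T,Q,w)\}D^\circ(T,Q,w)\big].
$$
Put $H=T^3-3QT$. By Lemma A.2(ii), the expression in braces equals
$$
\{\lambda(v_0)-\lambda(v)\}H/6+(T_0-T)+O\big(|w-w_0|M^5+M^2|T-T_0|+MR\varepsilon\big).
$$
Gaussian moment formulas give
$$
E_0H^2=6V^3+9V(V-Q)^2\asymp R^6,
$$
$$
E_0\{(T_0-T)H\}=3\operatorname{Cov}(T_0-T,T)(V-Q)=O(R^2\varepsilon^2).
$$
Since $R^2\varepsilon^2\le R^5\varepsilon$, the mean equals
$$
\{\lambda(v_0)-\lambda(v)\}\dot\lambda\,E_0H^2/36+O(|w-w_0|R^8)+O(R^5\varepsilon).
$$
For small $r_*$, the first two terms have the form $-R^6\mathcal I(w-w_0)$ with $\mathcal I\asymp1$.

*The fluctuation at $\psi_0$.* Both $D(yT_0,Q_0,w)$ and its $w$-derivative have standard deviation $O(R^3)$. By the fundamental theorem of calculus, the supremum over $w$ of the absolute centered average of $D$ has expectation $O(R^3/\sqrt n)$. Markov's inequality gives the term involving $L$.

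*The remaining fluctuation.* Put $f=D(yT,Q,w)-D(yT_0,Q_0,w)$. Lemma A.2(ii) gives $|f|\lesssim(|T-T_0|+\varepsilon)\min(M,M^2)$. For integers $k\ge2$, therefore,
$$
E_0|f|^k\le C^kE_0\{(|T-T_0|+\varepsilon)^kM^{k+2}\}\le k!\,(C'\varepsilon R)^kR^2 .
$$
The set of pairs $(\psi,w)$ under consideration has a $p^{-3}$-net of size $e^{Cn\varepsilon^2}$. By Bernstein's inequality and a union bound, with probability tending to one, all centered averages of $f$ on this net are
$$
O(\varepsilon^2R^2+\varepsilon^3R)=O(R^5\varepsilon).
$$
The gradient of $f$ in $(\psi,w)$ is $O((1+\|x\|+\|z\|)^3)$. The error in passing from the net to the whole set is thus $O_P(p^{-3/2})$. This is negligible because $R^3/\sqrt n\ge1/n$. ∎

### A.2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* The upper bound follows from Theorem 4, proved in Section A.5. For the lower bounds, we use Fano's inequality and the two-point method [20, Chapter 2]. Both give bounds in probability and apply to randomized estimators.

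Fix $A=0$ and $\Sigma=\Sigma_\rho:=2I+\rho(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)$. There is a set of $s$-sparse binary vectors with pairwise Hamming distances at least $s/2$ and log cardinality at least $cs\log(p/s)$ [14, Lemma 4.10]. By (A1), $\log(p/s)\ge c_0\log p$. Multiply these vectors by $c'\varepsilon/\sqrt s$ and use them as values of $\beta$. The pairwise Kullback–Leibler divergences are at most $Cc'^2n\varepsilon^2$, even if $\theta$ is observed. For small $c'$, Fano's inequality gives the lower bound $c\varepsilon$.

Next put $r=\max(\rho,n^{-1/6})$, so that the second term of $\delta_n^*$ equals $n^{-1/2}r^{-2}$. This is $O(\varepsilon)$ unless $r$ is below a small constant, so assume the latter. Take
$$
\mu=r\mathbf e_1,\quad \nu=r\mathbf e_1,\quad A=0,\quad S=2I,\qquad v=2,\quad v'=2+\frac{c'}{\sqrt n\,r^3}.
$$
Both parameter values lie in $\Theta(s,\rho)$. By Lemma A.3, their one-observation $\chi^2$ divergence is at most $Cc'^2/n$. Their coefficients differ by
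$$
r\,|1/a(v)-1/a(v')|\asymp c'n^{-1/2}r^{-2}.
$$
For small $c'$, the two-point method gives the second term.

For the last assertion, use this construction with $r=n^{-1/6}$, and then replace $\gamma$ by $\rho\mathbf e_1$ at both points. The new points belong to $\Theta(s,\rho)$, and the laws of $(x,y)$ are unchanged. ∎

*Proof of Proposition 1.* Given $\Sigma$, let the first row of $B$ have entries $r/a(\Sigma_{kk})$, and put $t=rx_1$. For $I\subset\{1,\dots,q\}$, define
$$
F_I(t)=E\Big(\prod_{k\in I}y_k\Bigm|x\Big)=E\prod_{k\in I}g\{t/a(\Sigma_{kk})+u_k\}.
$$
This function has bounded derivatives and the same parity as $|I|$. For singletons, $F_I(t)=t+O(|t|^3)$ for every $\Sigma$.

For $q=2$, map $\Sigma$ to $(F_{12}(0),F_{12}''(0))$. For $q=3$, map it to $(F_{12}(0),F_{13}(0),F_{23}(0),F_{123}'(0))$. These continuous maps reduce dimension, so by invariance of domain they are not injective on any open set. Fix $\Sigma\ne\Sigma'$ with the same image. Their diagonals differ, because $\partial F_{kl}(0)/\partial\Sigma_{kl}=E\{g'(u_k)g'(u_l)\}>0$. Hence $\|B-B'\|\asymp r$.

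The conditional cell probabilities are linear combinations of the $F_I$ and are at least $ce^{-C|t|}$. Between the two models, they differ by $O(|t|^3)$ if $q=2$ and by $O(t^2)$ if $q=3$. The $\chi^2$ divergences are thus $O(r^6)$ and $O(r^4)$. Apply the two-point method with $r=cn^{-1/6}$ and $r=cn^{-1/4}$, respectively. ∎

### A.3. Proof of Theorem 2

*Upper bound.* Since $R_0\gtrsim\rho$, we have $R_0^3\ge c\sqrt{C_*}\,\varepsilon$. The function $\lambda$ is increasing with positive derivative, and $v_0$ lies in a compact set. For large $C_*$, Lemma A.4(iii) therefore gives, with high posterior probability,
$$
|w-w_0|\le C\varepsilon/R_0^3\le\iota,\qquad \|B-B_0\|\lesssim\varepsilon+R_0|w-w_0|. \tag{A.6}
$$
This is enough if $R_0>r_*$, so assume $R_0\le r_*$.

After decreasing $\iota$ if necessary, $d(w)\ge c$ on $\mathcal G$ for $|w-w_0|\le\iota$. On this interval, $(\log G)'=O(1)$ and $U'=O(s)$. Put $L=\sqrt{L_n}$ and
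$$
\Delta=C_3\Big(\frac{\varepsilon}{R_0}+\frac{L}{\sqrt nR_0^3}+\frac{s}{nR_0^6}\Big),
$$
with $C_3$ large. On the event of Lemma A.6, the derivative of the conditional log posterior is at most $-cnR_0^6\Delta$ whenever $\Delta\le w-w_0\le\iota$.

Apply (A.5) with shift $-\Delta$. The set $\{2\Delta\le w-w_0\le\iota\}$ has conditional mass at most $\exp(-cnR_0^6\Delta^2)\le e^{-cL^2}$. The same argument applies below $w_0$. Now (A.6) gives $\|B-B_0\|\lesssim L\delta_n=o(L_n\delta_n)$ with high posterior probability.

*Lower bound.* By passing to subsequences, assume that $\delta_n/\delta_n^*$ is bounded or tends to infinity. In the first case, apply Theorem 1 to a draw from the posterior.

In the second case, $\delta_n\sim s/(n\rho^5)$ and
$$
n\rho^5\varepsilon+\sqrt n\rho^3=o(s). \tag{A.7}
$$
In particular, $s\to\infty$ and $\rho\to0$. Take $A_0=0$ and $\Sigma_0=\Sigma_\rho$, and let $\beta_0$ have $s$ entries equal to $\rho/\sqrt s$. Then $R_0\asymp\rho$.

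On $\mathcal G$, all but $O(s\varepsilon/\rho)=o(s)$ indices in $J_0$ satisfy
$$
|\mu_j-\mu_{0j}|+\|A_j\|\le(\varepsilon/\rho)^{1/2}|\mu_{0j}|.
$$
These indices belong to $J$. For $|w-w_0|\le\iota$, they satisfy $\beta_j^2/\|b_j\|^2=1-o(1)$ and $\|b_j\|\ge1/p$. By (A.2) and (A.4),
$$
U'(w)\le\{5/4-q-2\alpha+o(1)\}s\le-3s/4 .
$$

Apply Lemma A.6 with $L\to\infty$ slowly enough that its error term is $o(s)$, as (A.7) permits. Put $\Delta=c's/(n\rho^6)$ with $c'$ small, and note that $\Delta\to0$. The derivative of the conditional log posterior is at most $-s/2$ on $[w_0-2\Delta,w_0+\iota]$. By (A.5), the interval $[w_0-\Delta,w_0+\iota]$ has mass at most $e^{-s\Delta/2}$, which vanishes by (A.7).

Together with (A.6), this gives $w\le w_0-\Delta$ with high posterior probability. Then $\|\beta\|\le e^{-\Delta}(\rho+C\varepsilon)$, and so
$$
\|\beta-\beta_0\|\ge\rho\Delta/2-C\varepsilon\gtrsim\delta_n .\qquad∎
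$$

### A.4. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We first record some bounds that hold when $nR_0^6\le c's\log n$ for a constant $c'$. On $\mathcal G$, we then have $nQ^3\le Cc's\log n$ and $\|\mu\|+\|\nu\|\lesssim\varepsilon^{1/3}$. Put
$$
\Delta_0=\tfrac19\log(1/\varepsilon)\asymp\log n .
$$

Lemma A.1 gives $e^{-2w}v'(w)\asymp1$, and $d(w)\asymp1$ for $v\ge1$. For $v\le1$, the exponential factor in $G$ dominates any power of $1/d$. Thus
$$
G\le C\ \text{ everywhere},\qquad G\ge c\ \text{ for }v\ge1. \tag{A.8}
$$

Fix a deterministic shift $\Delta$ and a number $k\in[1,\log n]$. Combine Lemma A.3, Markov's inequality and Lemma A.4(ii). Outside a set of vanishing posterior mass, every parameter in $\mathcal G$ with $v(w+\Delta)\ge1$ satisfies
$$
\ell_n(\psi,w)-\ell_n(\psi,w+\Delta)\le\frac{C_2s\log p}{k}+Cc'k\,s\log n\;e^{-4\min(w,w+\Delta)}. \tag{A.9}
$$
If $k=\log n$ and $\min(w,w+\Delta)\ge\Delta_0$, the right side is at most $C_4s$ for a constant $C_4$.

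*Part (i).* Since $s$ is an integer exceeding $d_1$, we have $s-d_1\ge2c_1s$ for some $c_1>0$ that depends only on $d_1$. On $\mathcal G$, all but $O(s\varepsilon^2)$ indices in $J_0$ satisfy $\|A_j\|\ge1/(2K\sqrt s)$. These indices belong to $J$, and $J$ has at most $(\eta+o(1))s$ others. By (A.2) and (A.4), whenever $\|\beta\|\le b_*$,
$$
U'(w)\ge s-d_1-(q+2\alpha+1)(4K^2b_*^2+\eta)s-o(s)\ge c_1s, \tag{A.10}
$$
provided that the constants $b_*$ and $\eta$ are small enough. Their choice does not depend on $\kappa$.

First consider $\{w\le\Delta_0\}$ and shift by $\Delta_0$. Throughout the shift, $\|\beta\|\le e^{2\Delta_0}\|\mu\|\lesssim\varepsilon^{1/9}$, so (A.10) applies. Choose $k$ to be a large constant, and then choose $c_*$, and with it $c'$, so small that the right side of (A.9) is at most $c_1s\Delta_0/2$. By (A.5) and (A.8), this set has posterior mass at most $Ce^{-c_1s\Delta_0/2}+o_P(1)$.

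Next put $t_n'=t_n+\|\beta_0\|+1/n$, which tends to zero. Consider $\{w>\Delta_0,\ \|\beta\|\le t_n'\}$ and shift by $\log(b_*/t_n')$. Again (A.10) applies throughout. Using $k=\log n$ in (A.9), we bound the posterior mass by
$$
C\exp\{C_4s-c_1s\log(b_*/t_n')\}+o_P(1)=o_P(1).
$$
These two sets cover $\{\|\beta-\beta_0\|\le t_n\}$.

*Part (ii).* It is enough to treat an arbitrary sequence of truths. If $R_0^3/\varepsilon$ exceeds a large constant, (A.6) gives $\|B-B_0\|\lesssim\varepsilon^{1/3}$. Otherwise, (A.8) and (A.9) hold for some constant $c'$, and $\beta_0\to0$. Since $A$ is controlled on $\mathcal G$, it remains to bound the mass of $\{\|\beta\|\ge\delta\}$ for each fixed $\delta>0$.

Take $\eta<1/d_1$. Then $|J|\le s\le d_1$ on $\mathcal G$, so $U'\le0$ everywhere. If $\|\beta\|\ge\delta$, some $j\in J$ has $|\beta_j|\ge\delta/\sqrt{d_1}$. As $A$ is bounded, (A.2) and (A.4) then give $U'\le-c_\delta<0$.

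We may assume $\mu\ne0$. The set of interest is $\{w\ge w_\delta\}$, where
$$
w_\delta=\log(\delta/\|\mu\|)\ge3\Delta_0-O(1).
$$
Fix an integer $L$, and use (A.9) with $k=\log n$ for the shifts $-L,-2L,\dots,-L^2$. Each likelihood loss is at most $C_4d_1$.

The shift $-L$ shows that $\{w\ge w_\delta+L\}$ has mass at most $Ce^{-c_\delta L}+o_P(1)$. The interval $[w_\delta,w_\delta+L)$ has $L$ disjoint images under these shifts. Apart from the exceptional sets in (A.9), each image has at least $c$ times its mass. Its mass is therefore at most $C/L+o_P(1)$. The constants do not depend on $L$, so we let $L\to\infty$. ∎

*Proof of Corollary 1.* Above the threshold, Theorem 2 applies and $\delta_n\lesssim\varepsilon^{1/3}\to0$. Below it, apply Theorem 3(i) with $\beta_0=0$, $\Sigma_0=\Sigma_\rho$, and $s$ rows of $A_0$ of norm $s^{-1/2}$. Consistency would imply concentration on a ball of some radius $t_n\to0$, which that theorem excludes. ∎

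### A.5. Proof of Theorem 4

We omit the subscript $0$. Let $\Xi=(\mu,A)$, let $\widetilde\Xi$ be the matrix in Step 1 before thresholding, and let $\widehat\Xi=(\widehat\mu,\widehat A)$. On the union of the row supports of $\Xi$ and $\widehat\Xi$, the matrix $\widehat\Xi$ is at least as close to $\widetilde\Xi$ as $\Xi$ is. Hence
$$
\|\widehat\Xi-\Xi\|\le2\max_{|I|\le2s}\|(\widetilde\Xi-\Xi)_I\|.
$$
By (A.1), $E\widetilde\Xi=\Xi$. Every unit linear functional of $x(y,z^\top)$ has bounded subexponential norm. Bernstein's inequality over a net of size $e^{Cs\log p}$ gives $E\|\widehat\Xi-\Xi\|^2\lesssim\varepsilon^2$. Using (A.1) again, the quantity $W=\|\widehat\Xi-\Xi\|+\|\widehat\nu-\nu\|$ satisfies $EW\lesssim\varepsilon$. Moreover,
$$
\|\widehat B-B\|\lesssim W+\|\mu\|\,|\widehat v-v|,\qquad |\widehat v-v|\le C.
$$

Let $r=(\|\mu\|^2+\|\nu\|^2)^{1/2}$. We may assume $r>0$. If $W>cr$, the error is $O(W)$. Otherwise, condition on the first half of the sample. For small $c$, we have $\operatorname{sd}(\zeta)\lesssim r$ and
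$$
E(y\zeta)=\widehat\mu^\top\mu+\widehat\nu^\top\nu+\widehat\nu^\top(A-\widehat A)^\top\mu\ge r^2/2.
$$

Replacing $\zeta$ by $\zeta/r$ does not change $\widehat\lambda$. After this replacement, $\zeta$ is Gaussian with bounded variance, and $E(y\zeta)\ge r/2$. By (2.1), the polynomial in sample moments
$$
\overline{y\zeta^3}-3\,\overline{y\zeta}\;\overline{\zeta^2}-\lambda(v)\big(\overline{y\zeta}\big)^3
$$
vanishes at the population moments. Its expected absolute value is therefore $O(n^{-1/2})$. Also $P(\overline{y\zeta}<r/4)\lesssim n^{-1/2}r^{-1}$.

Since $r\le C$ and $\lambda'$ is bounded below on $[1/K,K+K^2]$, the conditional expectation of $|\widehat v-v|$ is $O(\min\{1,n^{-1/2}r^{-3}\})$. The theorem follows from $\|\mu\|\asymp\|\beta\|$ and $r\asymp\|\beta\|+\|\gamma\|$. ∎
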